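# States versus Horizon in Alternating-Move Reformulations of Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas's minimax policy iteration handles a Markov game by rewriting each simultaneous move as two alternating moves, at the price of a continuum of intermediate states. We determine how far the number of these states can be reduced. We consider stochastic games of perfect information, with arbitrary control sets, that receive the entries of an $n\times n$ matrix $A$ only as terminal payments, and whose value is within $\epsilon$ of the value of $A$ for every $A$ with entries in $[0,1]$. For fixed $\gamma\in(0,1)$, we show that if the expected number of moves is at most $n^{1-\gamma}$ under all policies, then $n^{\Omega(\ln n/\epsilon^2)}$ states are necessary. This holds for large $n$ and $n^{-c}\le\epsilon\le\bar\epsilon<1/2$, with constants that depend on $\gamma$ and $\bar\epsilon$. Discretizing Bertsekas's reformulation attains the bound up to the constant in the exponent. By contrast, $O(n^2/\epsilon)$ states suffice when $3n/\epsilon$ expected moves are allowed. Thus, at fixed accuracy, the number of states drops from quasi-polynomial to quadratic when the horizon reaches $n^{1\pm o(1)}$.

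## 1. Introduction

This paper concerns the cost of converting simultaneous moves into alternating moves. The policy iteration (PI) algorithm of Bertsekas [Ber21] applies to games in which a minimizer and a maximizer move in turn, from separate state spaces and with arbitrary control sets. The Markov games of Shapley [Sha53] are brought into this form by letting the minimizer announce a mixed strategy, which becomes part of the maximizer's state ([Ber21], Example 3.2). A game with finitely many states thereby acquires infinitely many. For large state spaces, Section 5 of [Ber21] proposes keeping a finite set of representative states.

We ask how many states such a conversion needs. To give it every advantage, we allow many rounds of play, cycles, chance moves, side payments, and infinite control sets.

Shapley's operator computes at each state the number
$$\operatorname{val}(A)=\min_u\max_v\,u'Av,$$
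where $u$ and $v$ are probability vectors, and $A_{ij}$ is the stage cost plus the discounted continuation value after the moves $i$ and $j$. The continuation values are the unknowns of the problem, so the conversion has to work for all $A$ at once. We normalize to $A\in[0,1]^{n\times n}$, with $n\ge2$.

### *Sequential Models*

A *sequential model* has a finite state set $S=S_1\cup S_2$ and an initial state $s_0$. The minimizer moves at the states of $S_1$ and the maximizer at those of $S_2$. At state $s$, the mover selects a control $u$ from an arbitrary nonempty set $U(s)$, and a real cost $g(s,u)$ is incurred. Then one of the following happens:

- With probability $p_{ss'}(u)$, play moves to state $s'$.
- With probability $q_{s,ij}(u)$, play ends with the payment $A_{ij}$.
- With the remaining probability, play ends with no payment.

The last possibility includes discounting. The data $S,U,g,p,q$ may depend on $n$ and on the desired accuracy, but not on $A$. The Bellman operator is
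$$(T_AJ)(s)=\mathop{\rm opt}_{u\in U(s)}\Big[g(s,u)+\sum_{s'}p_{ss'}(u)J(s')+\sum_{i,j}q_{s,ij}(u)A_{ij}\Big],\tag{1.1}$$
where "opt" is the infimum on $S_1$ and the supremum on $S_2$, and is assumed finite. We measure the duration of play as follows.

> **Assumption 1.1: (Horizon at Most $H$)** There is a function $\xi:S\to[1,H]$ such that
> $$1+\sum_{s'}p_{ss'}(u)\xi(s')\le\xi(s),\qquad s\in S,\ u\in U(s).$$

This says that the expected number of moves is at most $H$, from every state and under all policies. A model with discount factor $\alpha$ satisfies it with $H=1/(1-\alpha)$.

Under Assumption 1.1, $T_A$ is a contraction of modulus $1-1/H$ in the sup-norm weighted by $\xi$. We denote its fixed point by $J_A$, and write $J_0$ for the case $A=0$. Since $T_A$ is monotone, $T_AJ_0\ge J_0$, and $T_A(J_0+1)\le J_0+1$, we have
$$0\le J_A(s)-J_0(s)\le1,\qquad s\in S.\tag{1.2}$$

The model is *$\epsilon$-accurate* if $|J_A(s_0)-\operatorname{val}(A)|\le\epsilon$ for all $A\in[0,1]^{n\times n}$. We denote by $\mathrm{St}(n,\epsilon,H)$ the least number of states of an $\epsilon$-accurate model with horizon at most $H$. Only $\epsilon<1/2$ is of interest.

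**Example 1.1 (Representative Mixed Strategies)**

In the reformulation of [Ber21], the minimizer chooses a mixed strategy $u$, play moves to a state labeled $u$, and the maximizer chooses a column. Apart from a rescaling, this is an exact model with horizon 2 and a continuum of states.

Let us keep only the strategies that are uniform on a list of $r=\lceil\ln n/\epsilon^2\rceil$ rows. If the list is sampled from an optimal strategy, Hoeffding's inequality [Hoe63] shows that some column pays more than $\operatorname{val}(A)+\epsilon$ with probability at most $ne^{-2r\epsilon^2}<1$. Hence
$$\mathrm{St}(n,\epsilon,2)\le1+n^{\lceil\ln n/\epsilon^2\rceil}.\tag{1.3}$$
This sampling argument is due to Althöfer [Alt94], and Lipton and Young [LiY94].

Our main result (Prop. 4.1) is that Eq. (1.3) remains optimal, up to the constant in the exponent, when the horizon is raised from 2 to $n^{1-\gamma}$. We also show that the exponent of $n$ in this horizon cannot be improved (Prop. 3.1). In particular, for fixed $\epsilon\in(0,1/2)$ and $\gamma\in(0,1)$,
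$$\mathrm{St}(n,\epsilon,H)=\begin{cases}n^{\Theta(\ln n)}&\text{if }2\le H\le n^{1-\gamma},\\[2pt] O(n^2)&\text{if }H\ge3n/\epsilon.\end{cases}$$

Section 2 discusses earlier work, and Section 3 gives the model with few states. Section 4 derives the lower bound from a property of random matrices, which is proved in Section 5.

## 2. Relations to Sparse Strategies and Monotone Circuits

The support size in Example 1.1 is known to be essentially optimal; see [Alt94], and Klein and Young [KlY15]. Daskalakis and Papadimitriou [DaP09] give a related quasi-polynomial lower bound for sampling approximate Nash equilibria from a fixed distribution. These results concern lists of mixed strategies, whereas the states of a sequential model need not represent strategies at all. Akian, Gaubert, and Hochart [AGH18] approximate payment-free Shapley operators by finite min-max expressions, using $\epsilon$-nets. Their construction, and ours in Section 3, draw on minimax representations of monotone mappings, such as that of Rubinov and Singer [RuS01].

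An acyclic model with finite control sets is a monotone real circuit. The approximation method of Razborov [Raz85] was extended to such circuits by Pudlák [Pud97]. Oliveira and Pudlák [OlP17] showed that linear programming gates are superpolynomially stronger than monotone Boolean circuits, and Cavalar et al. [CGR25] proved an exponential monotone lower bound for matching.

These circuit bounds count gates with two inputs, so in our setting they count controls as well as states. They do not bound $|S|$, because a single state in Eq. (1.1) can compute any convex, or any concave, monotone nonexpansive function of all the other states and of $A$. We know of no earlier superpolynomial bound on the number of states for models with many rounds and unrestricted control sets.

Several of our tools come from this literature:

- Proposition 4.2 is a robust sunflower statement in the sense of Rossman [Ros14], for a distribution that is not a product. We phrase it with spread random sets, as in Alweiss et al. [ALW21]; see also [CKR20] and [LMM22].
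- The maximization in Lemma 4.2 is the density restoration of Göös et al. [GLM16].
- Discarding a small set of inputs at each gate follows Garg et al. [GGK20].
- Our test matrices, which pair a small set with the set that it dominates, resemble the Paley-type functions treated by Jukna [Juk99].

The additional difficulty here is that each player can use a control that depends on the whole matrix. We meet it by keeping both players' strategies hidden, and by randomizing, at each state, the input of the player who is not moving.

## 3. A Reformulation with Polynomially Many States

The state need not remember the minimizer's announcement. It is enough to sample one entry of it and let the maximizer contest that entry.

Let $\mathcal D$ be the set of the numbers $l\epsilon$, where $l$ is an integer with $|l|\le\lceil1/\epsilon\rceil$, and let $\alpha=n/(n+\epsilon)$. The minimizer has the single state $s_0$, and the maximizer has the states $(i,j,e)$ with $e\in\mathcal D$. Play proceeds as follows:

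1. At $s_0$, the minimizer chooses a mixed strategy $u$ and a matrix $d\in\mathcal D^{n\times n}$ with $\sum_iu_id_{ij}\le0$ for all $j$.
2. With probability $1-\alpha$, play ends with no payment. Otherwise $i$ is drawn from $u$, $j$ is drawn uniformly, and play moves to $(i,j,d_{ij})$.
3. At $(i,j,e)$, the maximizer either returns to $s_0$, or ends play with stage cost $-e$ and terminal payment $A_{ij}$.

> **Proposition 3.1: (Few States at Linear Horizon)** For $0<\epsilon<1/2$, this model is $\epsilon$-accurate and has horizon at most $3n/\epsilon$. Hence
> $$\mathrm{St}(n,\epsilon,3n/\epsilon)\le1+n^2\big(2\lceil1/\epsilon\rceil+1\big).$$

**Proof:** Assumption 1.1 holds with $\xi(s_0)=(1+\alpha)/(1-\alpha)$, and $\xi=2/(1-\alpha)\le3n/\epsilon$ at the other states. The number $F=J_A(s_0)$ satisfies
$$F=\alpha\inf_{(u,d)}E\big\{\max[F,\,A_{ij}-d_{ij}]\big\}.$$

Let $u$ be optimal for $A$, and let $d_{ij}$ be $A_{ij}-\operatorname{val}(A)$ rounded down to a multiple of $\epsilon$. This control is admissible, and it gives $F\le\alpha\max[F,\operatorname{val}(A)+\epsilon]$. Therefore $F\le\operatorname{val}(A)+\epsilon$.

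Conversely, for any control $(u,d)$, some column $j$ satisfies $\sum_iu_i(A_{ij}-d_{ij})\ge\operatorname{val}(A)$. This column is drawn with probability $1/n$, so
$$F\ge\alpha\Big(F+\frac{\operatorname{val}(A)-F}{n}\Big).$$
Equivalently, $\operatorname{val}(A)-F\le\epsilon F$. If $F\le\operatorname{val}(A)$, the right side is at most $\epsilon$. **Q.E.D.**

## 4. Lower Bound Analysis

We now show that no substantially faster model can have few states.

> **Proposition 4.1: (Many States at Sublinear Horizon)** For every $\gamma\in(0,1)$ and $\bar\epsilon\in(0,1/2)$, there exist $c>0$ and $n_0$ such that
> $$\mathrm{St}(n,\epsilon,n^{1-\gamma})\ge n^{c\ln n/\epsilon^2}$$
> for all $n\ge n_0$ and $n^{-c}\le\epsilon\le\bar\epsilon$. This remains true if accuracy is required only for matrices with entries in $\{0,1\}$.

The proof compares matrices $A^x$ of high value with matrices $A^y$ of low value. We will show that, on suitable families of pairs $(x,y)$, each move contributes only about $n^{-1+\gamma/2}$ to the difference between their model values.

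### *Parameters and Test Matrices*

Choose $\zeta\in(0,1/4)$ so that $\bar\theta=2\bar\epsilon(1+\zeta)/(1-3\zeta)<1$. Define the constants
$$\delta=\frac{\gamma(1-\bar\theta^2)}{20000},\qquad\omega=\Big(\frac{\delta\zeta}4\Big)^2,$$
and the parameters
$$\theta=\frac{2\epsilon(1+\zeta)}{1-3\zeta},\qquad m=\lfloor n^{\gamma/10}\rfloor,\qquad N=\Big\lceil\frac{\delta^2\ln n}{\theta^2}\Big\rceil,\qquad k=\Big\lfloor\frac{\gamma\omega N}{200}\Big\rfloor.$$
We assume $n^{-\omega/3}\le\epsilon\le\bar\epsilon$. Throughout Sections 4 and 5, $n$ is sufficiently large in terms of $\gamma$ and $\bar\epsilon$ alone. Then
$$m\ge n^{\gamma/11},\qquad1\le k\le N\le n^\omega\le m^{1/200}.\tag{4.1}$$

Let $G$ be an $n\times n$ matrix with entries $\pm1$, to be chosen shortly. The letter $x$ always denotes a set of $N$ columns, and $y$ a set of $N$ rows. The uniform probability measure on either kind of set is denoted by $\mu$. The rows beaten by $x$, and the columns beaten by $y$, are
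$$\Gamma(x)=\Big\{i\ \Big|\ \sum_{j\in x}G_{ij}\ge(1-3\zeta)\theta N\Big\},\qquad\Gamma(y)=\Big\{j\ \Big|\ \sum_{i\in y}G_{ij}\le-(1-3\zeta)\theta N\Big\}.$$
Define the 0-1 matrices
$$A^x_{ij}=\begin{cases}0&j\notin x,\\ 1&j\in x,\ i\notin\Gamma(x),\\ \frac{1+G_{ij}}2&j\in x,\ i\in\Gamma(x),\end{cases}\qquad A^y_{ij}=\begin{cases}1&i\notin y,\\ 0&i\in y,\ j\notin\Gamma(y),\\ \frac{1+G_{ij}}2&i\in y,\ j\in\Gamma(y).\end{cases}$$
The uniform strategies on $x$ and on $y$ show that
$$\operatorname{val}(A^x)\ge\tfrac12+(1+\zeta)\epsilon,\qquad\operatorname{val}(A^y)\le\tfrac12-(1+\zeta)\epsilon.\tag{4.2}$$

### *Spread Random Sets*

A random set $\sigma$ is *$\kappa$-spread* if $P(C\subset\sigma)\le\kappa^{-|C|}$ for every set $C$. We will use three elementary facts:

- A subset of a $\kappa$-spread set is $\kappa$-spread.
- Conditioning on an event of probability at least $p$ leaves a $\kappa$-spread set $p\kappa$-spread.
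- If $\sigma$ is $\kappa$-spread, and $\sigma'$ is $\kappa'$-spread conditionally on $\sigma$, then $\sigma\cup\sigma'$ is $(1/\kappa+1/\kappa')^{-1}$-spread. To see this, sum over the ways of splitting $C$ between $\sigma$ and $\sigma'$.

The next proposition is the only property of $G$ needed in this section. Its proof is in Section 5.

> **Proposition 4.2: (Covering Property)** There is a matrix $G$ for which all but a fraction $\exp(-m^{1/3})$ of the sets $R$ of $m$ rows have the following property. For every $\sqrt m$-spread random set $\sigma$ of at most $2N$ columns, the fraction of the sets $y\subset R$ with $P\big(\sigma\subset\Gamma(y)\big)=0$ is at most $n^{-2k}$. The same holds with rows and columns exchanged.

We fix such a $G$. Each definition and lemma below has a counterpart with rows and columns exchanged, with the same proof.

For a family $Y$ of sets $y$, and a set $\tau$ of columns, write
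$$Y[\tau]=\{y\in Y\mid\tau\subset\Gamma(y)\}.$$
A set $\rho$ of rows is a *core* of $Y$ if there is a random element $y$ of $Y$ such that $y\setminus\rho$ is $(n/m^4)$-spread. A core of a family is also a core of every larger family.

> **Lemma 4.1:** Suppose that $\mu(Y)\ge n^{-k}$, and that $y\setminus\rho$ is $(n/m^3)$-spread when $y$ is uniform on $Y$. Let $\sigma$ be a $2\sqrt m$-spread random set of at most $2N$ columns. Then $\rho$ is a core of $Y[\sigma]$ with positive probability.

**Proof:** Independently of $\sigma$, draw $y_0$ uniformly from $Y$, and then draw $R$ uniformly among the sets of $m$ rows that contain $y_0$. Let $\mu_R(Y)$ be the fraction of the sets $y\subset R$ that belong to $Y$.

The law of $R$ has density $\mu_R(Y)/\mu(Y)$ with respect to the uniform law. Hence $R$ lacks the property of Prop. 4.2 with probability at most $n^k\exp(-m^{1/3})$, and $\mu_R(Y)\le n^{-2k}$ with probability at most $n^{-k}$. With probability at least $1/2$, neither happens.

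Say that $(R,\sigma)$ succeeds if $R$ contains a member of $Y[\sigma]$. For each $R$ as just described, the probability of success over $\sigma$ is at least $1/2$. Otherwise, conditioning $\sigma$ on failure would give a $\sqrt m$-spread set that contradicts Prop. 4.2. So some value $\sigma_0$ of positive probability succeeds with probability at least $1/4$ over $R$.

Condition $R$ on this event, and select $y\in Y[\sigma_0]$ inside $R$. For a nonempty set $C$ of rows disjoint from $\rho$,
$$P(C\subset y)\le4\sum_{C_0\subset C}P(C_0\subset y_0)\Big(\frac mn\Big)^{|C\setminus C_0|}\le4\Big(\frac{m^3+m}n\Big)^{|C|}\le\Big(\frac{m^4}n\Big)^{|C|},$$
where the probabilities in the sum are the unconditioned ones. **Q.E.D.**

### *Regular Elements and Linked Families*

We say that $(\tau,\rho)$ is *stable for $Y$* if, for every $(m/8)$-spread random set $\sigma$ of at most $N$ columns,
$$P\big(\rho\text{ is a core of }Y[\tau\cup\sigma]\big)\ge1/2.$$
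The choice $\sigma=\emptyset$ shows that $\rho$ is then a core of $Y[\tau]$.

An element $y\in Y$ is *regular* if, for every $\tau\subset\Gamma(y)$ with $|\tau|\le k$, there is $\rho\subset y$ with $|\rho|\le k$ such that $(\tau,\rho)$ is stable for $Y$. We denote the family of regular elements by $Y^\circ$.

> **Lemma 4.2:** Every family $Y$ satisfies $\mu(Y\setminus Y^\circ)\le m^{-k}$.

**Proof:** Assume the contrary. For each irregular $y$, choose a set $\tau(y)$ that violates the definition. For sets $\rho$ of rows and $\tau_0$ of columns, let
$$Y_{\rho,\tau_0}=\{y\in Y\setminus Y^\circ\mid\rho\subset y,\ \tau_0\subset\tau(y)\}.$$
Choose $(\rho,\tau_0)$ to maximize
$$\mu(Y_{\rho,\tau_0})\,(n/m^3)^{|\rho|}\,m^{|\tau_0|},$$
and write $\bar Y=Y_{\rho,\tau_0}$.

The maximum is at least $m^{-k}$, as the empty sets show. Moreover $|\tau_0|\le k$ and $\mu(\bar Y)\le(m/n)^{|\rho|}$. It follows that $m^{-k}\le m^{k-2|\rho|}$, so $|\rho|\le k$, and then
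$$\mu(\bar Y)\ge m^{-2k}(m^3/n)^k\ge n^{-k}.$$
By maximality, when $y$ is uniform on $\bar Y$, the set $y\setminus\rho$ is $(n/m^3)$-spread and the set $\tau(y)\setminus\tau_0$ is $m$-spread.

For each $y\in\bar Y$, the pair $(\tau(y),\rho)$ is not stable. Take a random set that shows this, and condition it on the event that $\rho$ fails to be a core. We obtain an $(m/16)$-spread set $\sigma_y$ such that $\rho$ is never a core of $Y[\tau(y)\cup\sigma_y]$.

With $y$ uniform on $\bar Y$, the set $\sigma=(\tau(y)\setminus\tau_0)\cup\sigma_y$ is $(m/17)$-spread and has at most $2N$ elements. By Lemma 4.1, $\rho$ is a core of $\bar Y[\sigma]$ with positive probability. But every member of $\bar Y$ beats all the columns of $\tau_0$, so $\bar Y[\sigma]\subset Y[\tau(y)\cup\sigma_y]$. This is a contradiction. **Q.E.D.**

A family $X$ of sets $x$ and a family $Y$ of sets $y$ are *linked* if there exist a set $\tau$ of at most $k$ columns, a set $\rho$ of at most $k$ rows, and random elements $x\in X[\rho]$ and $y\in Y[\tau]$, such that $x\setminus\tau$ and $y\setminus\rho$ are $m$-spread.

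The next lemma allows us to fix either player's input completely while the other remains random.

> **Lemma 4.3:** If $X^\circ$ and $Y^\circ$ are linked, there exist $\bar x\in X$ and $\bar\rho\subset\Gamma(\bar x)$, with $|\bar\rho|\le k$, such that $\bar\rho$ is a core of $Y[\bar x]$.

**Proof:** Take $\tau,\rho,x,y$ as in the definition, with $x$ and $y$ independent. By regularity, there are sets $\rho(y)\subset y$ and $\tau(x)\subset x$, each of size at most $k$, such that $(\tau,\rho(y))$ is stable for $Y$ and $(\rho,\tau(x))$ is stable for $X$.

The set $\rho(y)\setminus\rho$ is $m$-spread. Hence for every value of $x$, the event
$$\tau(x)\text{ is a core of }X[\rho\cup\rho(y)]$$
has probability at least $1/2$ over $y$. Fix a value of $y$ for which it has probability at least $1/2$ over $x$, and let $\bar\rho=\rho(y)$.

Condition $x$ on this event. Then draw $x'\in X[\rho\cup\bar\rho]$ so that, given $x$, the set $x'\setminus\tau(x)$ is $(n/m^4)$-spread. Since
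$$x'\setminus\tau\subset(x\setminus\tau)\cup\big(x'\setminus\tau(x)\big),$$
the set $x'\setminus\tau$ is $(m/3)$-spread. By the stability of $(\tau,\bar\rho)$, there is a value $\bar x$ of $x'$ such that $\bar\rho$ is a core of $Y[\tau\cup\bar x]$, and hence of $Y[\bar x]$. **Q.E.D.**

### *Proof of Proposition 4.1*

Consider a model with horizon at most $H=n^{1-\gamma}$ that is $\epsilon$-accurate on 0-1 matrices. Let $\alpha=1-1/H$ and $\eta=m^5/n$. Put
$$f_s(x)=J_{A^x}(s)-J_0(s),\qquad f_s(y)=J_{A^y}(s)-J_0(s).$$
These numbers lie in $[0,1]$ by Eq. (1.2). A *level* is a multiple of $\eta$ in $[0,1]$. There are at most $n$ levels.

Let $\mathcal X_0$ and $\mathcal Y_0$ consist of all the sets $x$ and all the sets $y$. Given $\mathcal X_t$ and $\mathcal Y_t$, define for states $s$ and levels $a,b$,
$$X_t(s,a)=\{x\in\mathcal X_t\mid f_s(x)\ge a\},\qquad Y_t(s,b)=\{y\in\mathcal Y_t\mid f_s(y)\le b\}.$$
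We obtain $\mathcal X_{t+1}$ from $\mathcal X_t$ by deleting $X_t(s,a)\setminus X_t(s,a)^{\circ\circ}$ for every $(s,a)$, and we obtain $\mathcal Y_{t+1}$ in the same way. By Lemma 4.2,
$$\mu(\mathcal X_t),\ \mu(\mathcal Y_t)\ \ge\ 1-2tn|S|m^{-k}.\tag{4.3}$$

We claim that whenever $X_t(s,a)^\circ$ and $Y_t(s,b)^\circ$ are linked,
$$a-b\le e_t(s),\qquad\text{where }e_t(s)=\xi(s)(3\eta+\alpha^t).\tag{4.4}$$
For $t=0$ this holds because $a-b\le1$. Assume it for $t$, and let $X_{t+1}(s,a)^\circ$ and $Y_{t+1}(s,b)^\circ$ be linked.

Suppose first that $s\in S_2$. Lemma 4.3 gives a fixed $x\in X_{t+1}(s,a)$, a set $\rho\subset\Gamma(x)$ with $|\rho|\le k$, and a random $y\in Y_{t+1}(s,b)$, such that $x\subset\Gamma(y)$ and $y\setminus\rho$ is $(n/m^4)$-spread.

We begin with the terminal payments. If $A^x_{ij}>A^y_{ij}$, then $j\in x\subset\Gamma(y)$ and $i\in y$, and the two entries can differ only if $i\notin\Gamma(x)$. Thus $i\in y\setminus\rho$, and
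$$E\{A^x_{ij}-A^y_{ij}\}\le m^4/n\le\eta.\tag{4.5}$$

Next let $s'$ be any state, and let $a'$ be $f_{s'}(x)$ rounded down to a level. Since $x\in\mathcal X_{t+1}$, it is a regular element of $X_t(s',a')^\circ$. So some $\tau\subset x$ with $|\tau|\le k$ is a core of $X_t(s',a')^\circ[\rho]$.

Let $b'$ be the largest multiple of $\eta$ that is strictly less than $a'-e_t(s')$. We show that
$$P\big(f_{s'}(y)\le b'\big)<\eta.$$
Otherwise $b'$ is a level, and conditioning on this event yields a random element $y$ of $Y_t(s',b')^\circ[\tau]$ for which $y\setminus\rho$ is $m$-spread. Then $X_t(s',a')^\circ$ and $Y_t(s',b')^\circ$ are linked, contrary to the induction hypothesis. Since $b'\ge f_{s'}(x)-e_t(s')-2\eta$, and the difference $f_{s'}(x)-f_{s'}(y)$ never exceeds 1, we conclude that
$$E\{J_{A^x}(s')-J_{A^y}(s')\}\le e_t(s')+3\eta,\qquad s'\in S.\tag{4.6}$$

The same distribution of $y$ serves for all the inequalities (4.5) and (4.6). We may therefore combine them with the transition probabilities of any control $u\in U(s)$. The bracket in Eq. (1.1), evaluated at $(A^x,J_{A^x})$, exceeds the expected value of the bracket at $(A^y,J_{A^y})$ by at most
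$$3\eta+\sum_{s'}p_{ss'}(u)e_t(s')\le3\eta+\big(\xi(s)-1\big)(3\eta+\alpha^t)\le e_{t+1}(s).$$
Here we used Assumption 1.1 and $\xi(s)-1\le\alpha\xi(s)$. The bracket at $(A^y,J_{A^y})$ is at most $J_{A^y}(s)$. Taking the supremum over $u$, we obtain
$$a-b\le J_{A^x}(s)-E\{J_{A^y}(s)\}\le e_{t+1}(s).$$

If $s\in S_1$, we use the counterpart of Lemma 4.3, which gives a fixed $y$ and a random $x$. The symmetric argument yields Eqs. (4.5) and (4.6), with the expectation over $x$. The bracket at $(A^x,J_{A^x})$ is at least $J_{A^x}(s)$, so taking the infimum over $u$ gives
$$a-b\le E\{J_{A^x}(s)\}-J_{A^y}(s)\le e_{t+1}(s).$$
This proves Eq. (4.4).

Now suppose that $|S|\le m^k/(10n^2)$. Let $a$ be $\min_xf_{s_0}(x)$ rounded down, and let $b$ be $\max_yf_{s_0}(y)$ rounded up, to multiples of $\eta$. By Eq. (4.2) and the accuracy of the model, $a-b\ge2\zeta\epsilon-2\eta>0$. In particular, both are levels.

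By Eq. (4.3) and Lemma 4.2, the families $X_n(s_0,a)^\circ$ and $Y_n(s_0,b)^\circ$ have measure at least $1/2$. Their uniform distributions are thus $n/(2N)$-spread, so they are linked with $\tau=\rho=\emptyset$. Since $\alpha^n\le\exp(-n^\gamma)\le\eta$, Eq. (4.4) gives
$$2\zeta\epsilon\le2\eta+4H\eta\le6n^{-\gamma/2}.$$
This contradicts $\epsilon\ge n^{-\omega/3}$.

Hence $|S|>m^k/(10n^2)$. We have $m\ge n^{\gamma/11}$, and since $\theta\le10\epsilon$, the integer $k$ is at least a positive constant times $\ln n/\epsilon^2$. The result follows for a sufficiently small $c\le\omega/3$. **Q.E.D.**

## 5. Proof of the Covering Property

We will reveal the rows of $y$ one at a time, and reweight the distribution of $\sigma$ toward the sets on which the revealed rows are negative. A potential function will show that the reweighted distribution never concentrates on a column.

Let
$$\beta=\tanh^{-1}\theta,\qquad D=4\sqrt{N\ln n},\qquad M=e^{\beta D},\qquad K=m^{1/4}.$$
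We have $\theta\le\beta\le\theta/(1-\bar\theta^2)$ and $\delta^2\ln n\le\theta^2N\le4\delta^2\ln n$. The choice of $\delta$ therefore gives
$$M\le n^{\gamma/2500}\le m^{1/200},\qquad\theta N\le D/8.\tag{5.1}$$

For a vector $z\in\{-1,1\}^n$ and a set $C$ of columns, write $z(C)=\sum_{j\in C}z_j$. The $i$th row of $G$ is $G_i$, and $E_z$ denotes expectation over a uniform $z$. A set $R$ of $m$ rows is *typical* if
$$\Big|\frac1m\sum_{i\in R}h\big(G_i(C_1),\ldots,G_i(C_4)\big)-E_z\,h\big(z(C_1),\ldots,z(C_4)\big)\Big|\le\frac1K$$
for all sets $C_1,\ldots,C_4$ of at most $2N$ columns, and all functions $h$ with values in $[-1,1]$.

> **Lemma 5.1:** There is a matrix $G$ such that both $G$ and its negative transpose have the following properties:
>
> (a) For all distinct rows $i_1,\ldots,i_r$ and all column sets $C_1\supset\cdots\supset C_r$,
> $$\Big|\sum_{l=1}^rG_{i_l}(C_l)\Big|\le2\big(r+|C_1|\big)\sqrt{r\ln n}.$$
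>
> (b) All but a fraction $\exp(-m^{1/3})$ of the sets of $m$ rows are typical.

**Proof:** Choose the entries independently and uniformly. In (a), for given $r\ge1$ and $v=|C_1|\ge1$, there are at most $(2n)^{r+v}$ choices. Each sum has at most $rv$ terms, so by Hoeffding's inequality it violates the bound with probability at most $2n^{-2(r+v)}$. The total probability tends to 0.

In (b), it suffices to consider functions $h$ with values $\pm1$. A fixed $R$ thus fails to be typical with probability at most
$$2(n+1)^{8N}\,2^{(4N+1)^4}\exp(-\sqrt m/2)\le\exp(-\sqrt m/3).$$
By Markov's inequality, (b) holds with probability tending to 1. The negative transpose has the same distribution as $G$. **Q.E.D.**

Fix such a $G$ and a typical $R$.

> **Lemma 5.2:** Let $e$ range over a finite set. For each $e$, let $w_e\ge0$, let $\sigma_e$ be a set of at most $2N$ columns, and let $h_e(z)\in[0,B]$ depend on $z$ only through its sums over two subsets of $\sigma_e$. Then the fluctuation
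> $$\Delta(i)=\sum_ew_e\big(h_e(G_i)-E_zh_e(z)\big)$$
> satisfies
> $$\frac1m\sum_{i\in R}\Delta(i)^2\le B^2\bigg[\frac1K\Big(\sum_ew_e\Big)^2+\sum_j\Big(\sum_{e:\,j\in\sigma_e}w_e\Big)^2\bigg].$$

**Proof:** Expand the square. If $\sigma_e$ and $\sigma_{e'}$ are disjoint, the product of the two centered functions has mean zero under $E_z$, so its average over $R$ is at most $B^2/K$. For each remaining pair, the product is at most $B^2$, and the pair is counted in the last sum. **Q.E.D.**

We now prove that $R$ has the property stated in Prop. 4.2.

### *The Reweighting Process*

Let $W_0$ be the law of a $\sqrt m$-spread set of at most $2N$ columns. Draw the $N$ rows of $y$ from $R$, one at a time and without replacement. Each row is either *accepted* or *skipped*, by a rule given below. A skipped row changes none of the quantities we are about to define.

Suppose that the rows accepted so far are $i_1,\ldots,i_r$. The *score* of column $j$ is $v_r(j)=\sum_{l\le r}G_{i_lj}$. A column *dies*, permanently, when its score first exceeds $D$ in absolute value. Let $\mathcal C_r$ be the collection of the sets of at most $2N$ columns that are alive after $r$ acceptances.

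Fewer than $2N$ columns ever die. Otherwise $N$ of them would die with scores of the same sign. The sum of these scores has the form in Lemma 5.1(a), and it would exceed $ND=4N\sqrt{N\ln n}$ in absolute value, which is impossible.

Define
$$L_z(C)=\prod_{j\in C}(1-\theta z_j)=\frac{e^{-\beta z(C)}}{(\cosh\beta)^{|C|}}.$$
We have $E_zL_z(C)=1$. Under the density $L_z(C)$, the coordinates in $C$ are independent with mean $-\theta$. We also use two truncations,
$$\tilde L_z(C)=L_z(C)\,\mathbf 1[z(C)\ge-D],\qquad\hat L_z(C)=e^{-\beta\min\{z(C),D\}}.$$
Note that $\tilde L_z\le M$ and $\hat L_z\ge\max\{L_z,1/M\}$. Hence, for $C\subset\sigma$,
$$\tilde L_z(\sigma)\le\hat L_z(C)\min\big\{L_z(\sigma\setminus C),M^2\big\}.\tag{5.2}$$

When row $i$ is accepted, we set
$$W_{r+1}(\sigma)=W_r(\sigma)\,\tilde L_{G_i}(\sigma)\,\mathbf 1[\sigma\in\mathcal C_{r+1}].$$
We write $W_r[C]=\sum_{\sigma\supset C}W_r(\sigma)$, so that $W_r[\emptyset]$ is the total mass.

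### *Two Potential Functions*

Let $d_0(C)=M^{3|C|}$. When row $i$ is accepted, let
$$d_{r+1}(C)=\min\Big\{\frac{d_r(C')}{\hat L_{G_i}(C')}\ \Big|\ C\subset C'\in\mathcal C_r\Big\},\qquad C\in\mathcal C_{r+1}.$$
Each $d_r$ is nondecreasing with respect to inclusion.

We also have $d_r\ge1$. Indeed, for $r\ge1$ there are sets $C_1\supset\cdots\supset C_r$, with $C_l\in\mathcal C_{l-1}$, such that
$$d_r(C)=M^{3|C_1|}\exp\Big(\beta\sum_l\min\{G_{i_l}(C_l),D\}\Big).$$
A column whose last appearance is in $C_l$ contributes $v_l(j)\ge-D-1\ge-2D$ to $\sum_lG_{i_l}(C_l)$. If $r'$ terms of this sum exceed $D$, then by Lemma 5.1(a) their total is at most $(r'+|C_1|)D$. Truncating them at $D$ therefore subtracts at most $|C_1|D$. So the sum in the exponent is at least $-3|C_1|D$, which gives $d_r\ge1$.

With $\lambda=\zeta\theta$, define
$$\Psi_r=\sum_{C\in\mathcal C_r}K^{|C|}d_r(C)^2\,W_r[C]^2,$$
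$$\Phi_r=\sum_jW_r[\{j\}]\,\phi_r(j),\qquad\phi_r(j)=\exp\big(\lambda v_r(j)+r(\lambda\theta-\lambda^2/2)\big).$$
The first potential controls the concentration of $W_r$, and the second controls the scores. We will maintain the inequalities
$$\sqrt{\Psi_r}\le\sqrt2+\frac r{10N},\qquad W_r[\emptyset]\ge1-\frac r{5N},\qquad\Phi_r\le2N+\frac r{10N}.\tag{5.3}$$
They hold for $r=0$, because the spread property gives
$$\Psi_0\le\sum_C\Big(\frac{KM^6}{\sqrt m}\Big)^{|C|}W_0[C]\le\Big(1+\frac{KM^6}{\sqrt m}\Big)^{2N}\le2.$$
They imply $\Psi_r\le4$, and hence
$$W_r[\emptyset]\le2,\qquad\sum_jW_r[\{j\}]^2\le4/K.\tag{5.4}$$

### *The Acceptance Rule*

Assume Eq. (5.3) for some $r<N$. In the sense of Lemma 5.2, let $\Delta_C$ (for $C\in\mathcal C_r$), $\Delta'$, and $\Delta''$ be the fluctuations of the following three sums, respectively:
$$\sum_{\sigma\supset C}W_r(\sigma)\min\{L_z(\sigma\setminus C),M^2\},\tag{5.5}$$
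$$\sum_\sigma W_r(\sigma)\tilde L_z(\sigma),\tag{5.6}$$
$$\sum_\sigma\sum_{j\in\sigma}W_r(\sigma)\,\tilde L_z(\sigma)\,\phi_r(j)\,e^{\lambda z_j+\lambda\theta-\lambda^2/2}.\tag{5.7}$$
In each sum, the function that multiplies $W_r(\sigma)$ is at most $M^2$. For the last one, this follows from $\lambda(D+1+\theta N)\le2\lambda D\le\beta D$. We accept the next row $i$ if
$$Q(i):=\sum_{C\in\mathcal C_r}K^{|C|}d_r(C)^2\Delta_C(i)^2+\Delta'(i)^2+\Delta''(i)^2\le\frac1{100N^2}.$$

*Most rows are accepted.* By Lemma 5.2, the average of $\Delta_C(i)^2$ over $R$ is at most
$$M^4\Big(\frac{W_r[C]^2}K+\sum_{j\notin C}W_r[C\cup\{j\}]^2\Big).$$
Since $d_r$ is nondecreasing, the first term of $Q$ has average at most $M^4(1+2N)\Psi_r/K$. By Lemma 5.2 and Eq. (5.4), the other two terms have averages at most $8M^2/K$ and $32N^2M^4/K$. So the average of $Q$ is at most $60N^2M^4/K$.

At least half of $R$ is still available at each draw. By Markov's inequality and Eqs. (4.1) and (5.1), the conditional probability that the next row is skipped is at most
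$$12000\,N^4M^4/K\le m^{-1/5}.\tag{5.8}$$

*Acceptance preserves Eq. (5.3).* The mean of the sum (5.5) is at most $W_r[C]$. By Eq. (5.2) and the definition of $d_{r+1}$,
$$d_{r+1}(C)\,W_{r+1}[C]\le d_r(C)\big(W_r[C]+|\Delta_C(i)|\big).$$
The triangle inequality then gives $\sqrt{\Psi_{r+1}}\le\sqrt{\Psi_r}+1/(10N)$.

Under the density $L_z(\sigma)$, the sum $z(\sigma)$ has mean at least $-2\theta N\ge-D/4$. Hoeffding's inequality gives $E_z\tilde L_z(\sigma)\ge1-n^{-2}$. By Eq. (5.4), discarding the sets that contain a newly dead column removes mass at most $2N\cdot M\cdot2/\sqrt K$. Thus the total mass decreases by at most
$$2n^{-2}+\frac1{10N}+\frac{4NM}{\sqrt K}\le\frac1{5N}.$$

Under the same density, for $j\in\sigma$, the mean of $e^{\lambda z_j}$ is at most $e^{-\lambda\theta+\lambda^2/2}$. So the mean of the sum (5.7) is at most $\Phi_r$, and $\Phi_{r+1}\le\Phi_r+1/(10N)$. This proves Eq. (5.3) for all $r$.

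### *Completion of the Proof*

By Eq. (5.8), more than $\omega N$ rows are skipped with probability at most
$$2^Nm^{-\omega N/5}\le m^{-\omega N/6}\le n^{-2k}.$$
Suppose that this does not happen, and let $r\ge(1-\omega)N\ge N/2$ be the final number of accepted rows. The total mass is at least $4/5$. We discard two kinds of sets $\sigma$.

First, we discard those that contain a column with $v_r(j)>-(1-\zeta)\theta r$. Such a column has
$$\phi_r(j)\ge\exp(r\zeta^2\theta^2/2)\ge n^{4\omega}.$$
By Eq. (5.3), these sets have mass at most $(2N+1)n^{-4\omega}$.

Second, we discard those that contain a column whose sum over the skipped rows exceeds $\zeta\theta N$. There are fewer than $N$ such columns, since by Lemma 5.1(a) the sum over the skipped rows and any $N$ columns is at most
$$4N\sqrt{\omega N\ln n}\le\zeta\theta N^2.$$
By Eq. (5.4), these sets have mass at most $2N/\sqrt K$.

Both bounds tend to 0, so some $\sigma$ with $W_0(\sigma)>0$ remains. Each of its columns satisfies
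$$\sum_{i\in y}G_{ij}\le-(1-\zeta)(1-\omega)\theta N+\zeta\theta N\le-(1-3\zeta)\theta N,$$
so $\sigma\subset\Gamma(y)$. Thus every typical $R$ has the required property. The statement with rows and columns exchanged follows by applying the same argument to the negative transpose of $G$. This proves Prop. 4.2. **Q.E.D.**

## 6. Conclusions and Extensions

For the accuracies covered by Prop. 4.1, the reformulation of [Ber21], restricted to sparse mixed strategies, has essentially the fewest possible states among all sequential models with horizon at most $n^{1-\gamma}$. Additional rounds, cycles, and richer control sets can improve only the constant in the exponent.

For discounted models at fixed accuracy, a polynomial number of states therefore forces the discount factor to be at least $1-n^{-1+o(1)}$. This factor is also the sup-norm contraction modulus on which the convergence analysis of [Ber21] rests. Proposition 3.1 shows that a horizon of order $n$ is enough.

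The lower bound concerns models that are independent of $A$ and receive its entries as terminal payments. It is not a bound on the time needed to solve a Markov game. In particular, it does not exclude representing the maximizer's cost function implicitly and solving a linear program at each policy improvement, as in Example 3.6 of [Ber21]. Nor does it cover the nonmonotone mappings that the abstract framework of that paper allows.

Two quantitative questions remain. One is the behavior of $\mathrm{St}(n,\epsilon,H)$ for horizons between $n^{1-o(1)}$ and $3n/\epsilon$. The other is its order of growth when $\epsilon$ is smaller than $n^{-c}$.

## 7. References

[AGH18] Akian, M., Gaubert, S., and Hochart, A., 2018. "Minimax Representation of Nonexpansive Functions and Application to Zero-Sum Recursive Games," J. of Convex Analysis, Vol. 25; arXiv:1605.04518.

[ALW21] Alweiss, R., Lovett, S., Wu, K., and Zhang, J., 2021. "Improved Bounds for the Sunflower Lemma," Annals of Mathematics, Vol. 194.

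[Alt94] Althöfer, I., 1994. "On Sparse Approximations to Randomized Strategies and Convex Combinations," Linear Algebra and its Applications, Vol. 199, pp. 339-355.

[Ber21] Bertsekas, D. P., 2021. "Distributed Asynchronous Policy Iteration for Sequential Zero-Sum Games and Minimax Control," arXiv:2107.10406.

[CGR25] Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., and Sokolov, D., 2025. "Monotone Circuit Complexity of Matching," arXiv:2507.16105.

[CKR20] Cavalar, B., Kumar, M., and Rossman, B., 2020. "Monotone Circuit Lower Bounds from Robust Sunflowers," Proc. LATIN, pp. 311-322.

[DaP09] Daskalakis, C., and Papadimitriou, C. H., 2009. "On Oblivious PTAS's for Nash Equilibrium," Proc. ACM Symposium on Theory of Computing.

[GGK20] Garg, A., Göös, M., Kamath, P., and Sokolov, D., 2020. "Monotone Circuit Lower Bounds from Resolution," Theory of Computing, Vol. 16.

[GLM16] Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D., 2016. "Rectangles Are Nonnegative Juntas," SIAM J. on Computing, Vol. 45.

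[Hoe63] Hoeffding, W., 1963. "Probability Inequalities for Sums of Bounded Random Variables," J. of the American Statistical Association, Vol. 58, pp. 13-30.

[Juk99] Jukna, S., 1999. "Combinatorics of Monotone Computations," Combinatorica, Vol. 19, pp. 65-85.

[KlY15] Klein, P., and Young, N. E., 2015. "On the Number of Iterations for Dantzig-Wolfe Optimization and Packing-Covering Approximation Algorithms," SIAM J. on Computing, Vol. 44.

[LMM22] Lovett, S., Meka, R., Mertz, I., Pitassi, T., and Zhang, J., 2022. "Lifting with Sunflowers," Proc. Innovations in Theoretical Computer Science.

[LiY94] Lipton, R. J., and Young, N. E., 1994. "Simple Strategies for Large Zero-Sum Games with Applications to Complexity Theory," Proc. ACM Symposium on Theory of Computing.

[OlP17] de Oliveira Oliveira, M., and Pudlák, P., 2017. "Representations of Monotone Boolean Functions by Linear Programs," ECCC Report TR17-106.

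[Pud97] Pudlák, P., 1997. "Lower Bounds for Resolution and Cutting Plane Proofs and Monotone Computations," J. of Symbolic Logic, Vol. 62, pp. 981-998.

[Raz85] Razborov, A. A., 1985. "Lower Bounds on the Monotone Complexity of Some Boolean Functions," Doklady Akademii Nauk SSSR, Vol. 281, pp. 798-801.

[Ros14] Rossman, B., 2014. "The Monotone Complexity of k-Clique on Random Graphs," SIAM J. on Computing, Vol. 43, pp. 256-279.

[RuS01] Rubinov, A. M., and Singer, I., 2001. "Topical and Sub-Topical Functions, Downward Sets and Abstract Convexity," Optimization, Vol. 50.

[Sha53] Shapley, L. S., 1953. "Stochastic Games," Proc. of the National Academy of Sciences, Vol. 39, pp. 1095-1100.
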